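\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\osc}{\operatorname{osc}}

\title{Symmetric non-negative matrix factorization under the stochastic block model: consistency and global convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that symmetric non-negative matrix factorization (SNMF) is consistent for community detection in every assortative degree corrected stochastic block model. The connectivity matrix need not be completely positive, or even positive semi-definite. For $K$ communities, the smallest order that always separates them is one more than the maximal cp-rank in dimension $K-1$. This equals $K$ exactly when $K\le5$, and it is asymptotic to $K^2/2$. We then show that additional columns also allow the usual monotone multiplicative algorithm to find the solution. For any connected graph, the algorithm of order $r$ converges from a random start to a global minimizer with probability $1-O(e^{-cr})$. Under a non-singular block model and with a randomized spectral start, the required order does not grow with the number of nodes $N$. In the degree corrected planted partition model with polylogarithmic degrees, a start that carries no information on the communities beyond the degrees recovers them in $O(\log N)$ iterations.
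\end{abstract}

\noindent\textit{MSC:} Primary 62H30; secondary 15A23, 15B48, 90C26.

\noindent\textit{Keywords:} Community detection, completely positive matrices, multiplicative updates, non-negative matrix factorization, stochastic block model.

\section{Introduction}

Many networks contain groups of nodes that are linked more densely to each other than to the remaining nodes. Finding these communities is a basic problem in the statistics of network data. Methods for it are usually tested against the stochastic block model (SBM) and its degree corrected version (DCSBM) \cite{kn}. Consistency under these models is known for modularity and likelihood criteria \cite{bc,zlz} and for spectral clustering \cite{rcy,lr}.

Another widely used family of methods comes from non-negative matrix factorization \cite{ls}. Its symmetric form, SNMF, approximates the adjacency or normalized Laplacian matrix by $HH^T$, where $H$ is non-negative and has few columns \cite{dhs,wang,kdp}. The factor is commonly computed by multiplicative updates.

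Paul and Chen \cite{pc} proved consistency for the global optimizer of a related orthogonal tri-factorization (OSNTF), and left the case of SNMF open. They identified two obstacles. The first is statistical. The population matrix has an exact SNMF only if the connectivity matrix is completely positive, a property that is NP-hard to verify \cite{dg}, and without it SNMF appeared to fail. The second is computational. The estimator that one analyzes is a global optimizer, while the algorithms are local.

Later work has addressed neighboring questions. Mao, Sarkar and Chakrabarti \cite{msc} gave a consistent geometric algorithm for a mixed membership model with diagonal connectivity. Dache, Vandaele and Gillis \cite{dvg} developed the link between tri-factorization and the DCSBM. Algorithms for SNMF are known to converge to stationary points \cite{lhw}. On the negative side, Zhang \cite{zhang} showed that at every order there is a block-diagonal matrix of rank two for which SNMF has a spurious local minimum.

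In this paper we remove both obstacles by allowing more columns than communities. Our main results are the following.
\begin{itemize}
\item Complete positivity is unnecessary. SNMF is consistent whenever the connectivity matrix $B$ satisfies $B_{kl}^2<B_{kk}B_{ll}$ for $k\ne l$, and we find the exact order that this class of models requires (Theorems \ref{thm:order} and \ref{thm:cons}).
\item For a fixed matrix, multiplicative updates from a random start reach a global minimizer, except with probability exponentially small in the order (Theorem \ref{thm:global}).
\item The iterates themselves recover the communities, at an order that does not depend on the size of the network. In planted partition models this holds from an uninformative random start (Theorem \ref{thm:iter}).
\end{itemize}

The closest precedent for Theorem \ref{thm:global} is the work of Chizat and Bach \cite{cb} on gradient flows for infinitely wide homogeneous models; see also \cite{chizat,woj}. We take from them the idea that a cloud of particles covering all directions cannot settle at a suboptimal point. Their theorem assumes that the flow converges. For the multiplicative algorithm we prove convergence by the {\L}ojasiewicz method \cite{loj,ama}, made independent of the order through Carath\'eodory's theorem. Our treatment of the uninformative start begins with the observation that a small random perturbation first evolves as in a power method, as in \cite{ss}.

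Section 2 presents the method and the convergence theorem. Section 3 explains why complete positivity can be dropped. Section 4 contains the consistency results, and Section 5 discusses their limits. All proofs are in the Appendix.

\section{Methods and algorithms}

Let $A$ be the adjacency matrix of a simple undirected graph on $N$ nodes. Let $D$ be the diagonal matrix of the degrees $d_i$, and let $L=D^{-1/2}AD^{-1/2}$ when no node is isolated. We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|$ for the Frobenius, spectral and Euclidean norms. Inequalities, absolute values, square roots, logarithms and exponentials of arrays are entrywise, and $\circ$ is the entrywise product. The constants $c,C>0$ may change from line to line.

An SNMF of order $r$ of a symmetric matrix $M\ge0$ of size $n$ is a global solution of
\begin{equation}\label{snmf}
\min_{H\in\R^{n\times r},\ H\ge0} f(HH^T),\qquad f(Y)=\|M-Y\|_F^2 .
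\end{equation}
We call $H\ge0$ \emph{stationary} if $(M-HH^T)H\le0$, with equality in every position where $H$ is positive. Every SNMF is stationary. We study the standard monotone multiplicative rule \cite{long,yo},
\begin{equation}\label{mu}
H_{ij}\leftarrow H_{ij}\left(\frac{(MH)_{ij}}{(HH^TH)_{ij}}\right)^{1/4},
\end{equation}
in which zero entries remain zero. Its iterates are denoted by $H_0,H_1,\ldots$.

Labels are obtained by grouping the rows of $Y=HH^T$ by direction. Consider the matrices $W$ whose $i$th row is $c_iv_{\hat z_i}$, with scalars $c_i\ge0$, vectors $v_1,\ldots,v_K\ge0$ and labels $\hat z_i\in\{1,\ldots,K\}$. We take the labels of any such $W$ that satisfies
\begin{equation}\label{label}
\|Y-W\|_F\le\beta\min_{W'}\|Y-W'\|_F .
\end{equation}
This can be done in polynomial time with an absolute constant $\beta$ \cite{ch}. Assigning a node to the largest entry of its row of $H$ would not work for every minimizer, even when $r=K=2$. Two rows at an angle below $45^\circ$ can be rotated to the same side of the diagonal without changing $HH^T$.

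\subsection{SNMF as a projection}

The matrices $HH^T$ with $H\ge0$ of any order are called completely positive. They form a closed convex cone. The least order that represents a given matrix is its cp-rank, and $p_n$ denotes the largest cp-rank in dimension $n$. It is known that $p_n=n$ for $n\le4$, that $\lfloor n^2/4\rfloor\le p_n\le n(n+1)/2$ \cite{bs}, and that $p_n\sim n^2/2$ \cite{bsu}.

Let $\Pi(M)$ be the Frobenius projection of $M$ on this cone. A completely positive $Y$ equals $\Pi(M)$ if and only if
\begin{equation}\label{opt}
\langle Y-M,Y\rangle=0\qquad\text{and}\qquad x^T(Y-M)x\ge0\ \text{ for all }x\ge0 .
\end{equation}
Every completely positive $Y$ satisfies
\begin{equation}\label{growth}
\|Y-\Pi(M)\|_F^2\le f(Y)-f(\Pi(M)).
\end{equation}

\subsection{Global convergence}

We call a random vector \emph{spread} if it is positive, is square integrable, and falls in each non-empty open cone of $(0,\infty)^n$ with positive probability. A vector with independent uniform entries on $(0,1)$ is an example.

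\begin{thm}\label{thm:global}
Let $M\ne0$ be symmetric and non-negative, and suppose that it is irreducible or has a positive diagonal. Let the $r$ columns of $H_0$ be independent copies of a spread vector $\xi$ with $\E\exp(c_0\|\xi\|^2)<\infty$ for some $c_0>0$. With probability at least $1-Ce^{-cr}$, the iterates \eqref{mu} converge to a matrix $H_\infty$ with
\[
H_\infty H_\infty^T=\Pi(M).
\]
The constants $c$ and $C$ depend only on $M$ and the law of $\xi$.
\end{thm}

The limit is thus a global solution of \eqref{snmf}, and it is an exact factorization when $M$ is completely positive. The theorem covers $A$ and $L$ for every connected graph with at least two nodes. It is compatible with the examples of \cite{zhang}, in which the matrix depends on $r$.

\section{Motivation and connection with OSNTF}

In the DCSBM with $K\ge2$ non-empty communities, node $i$ has a label $z_i$ and a weight $\theta_i>0$. Edges appear independently with probabilities $\mathcal A_{ij}=\theta_i\theta_jB_{z_iz_j}$. The SBM is the case of equal weights. Let $\mathcal L$ be the normalized Laplacian of $\mathcal A$. As observed in \cite{pc}, both $\mathcal A$ and $\mathcal L$ have an exact OSNTF,
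\begin{equation}\label{block}
\cM=\bar HS\bar H^T,\qquad \bar H^T\bar H=I_K .
\end{equation}
Here row $i$ of $\bar H$ has one non-zero entry $\bar h_i>0$, in position $z_i$. The matrix $S$ is obtained by multiplying $B$ on both sides by a positive diagonal matrix. This structure reduces the population problem to dimension $K$.

\begin{lem}\label{lem:reduce}
The SNMFs of order $r$ of $\cM$ are the matrices $\bar HX$, where $X$ is an SNMF of order $r$ of $S$. Moreover $\Pi(\cM)=\bar H\Pi(S)\bar H^T$.
\end{lem}

For a symmetric $S$, let $\gamma(S)$ be the smallest eigenvalue of any of its $2\times2$ principal submatrices. We call the model \emph{assortative} if $\gamma(S)>0$, which is equivalent to
\[
B_{kl}^2<B_{kk}B_{ll}\qquad\text{for all }k\ne l .
\]
This condition allows indefinite matrices, such as the $3\times3$ tridiagonal matrix with $1$ on the diagonal and $0.9$ next to it.

When $S$ is not completely positive, SNMF is a biased estimator of $\cM$. The next lemma shows that the bias does not bring communities together.

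\begin{lem}\label{lem:expand}
Every symmetric $S\ge0$ satisfies $\gamma(\Pi(S))\ge\gamma(S)$.
\end{lem}

\section{Consistency of SNMF for community detection}

Throughout this section $M\ge0$ is the observed symmetric matrix, $\cM$ has the form \eqref{block}, and
\[
\epsilon=\|M-\cM\|_2 .
\]
Our results depend on the noise only through $\epsilon$, so we may treat $M$ as fixed. Two known bounds supply $\epsilon$ for random graphs.
\begin{itemize}
\item If the minimum expected degree $\delta$ satisfies $\delta/\log N\to\infty$, then $\|L-\mathcal L\|_2=O_p(\sqrt{\log N/\delta})$ \cite{cr}.
\item Let $d=N\max_{i,j}\mathcal A_{ij}\to\infty$, and obtain $A'$ from $A$ by deleting the edges at nodes of degree above $2d$. Then $\|A'/d-\mathcal A/d\|_2=O_p(d^{-1/2})$ \cite{llv}.
\end{itemize}
The asymptotic statements use the following assumption, in which $S_N$ is the middle factor in \eqref{block} for the network with $N$ nodes.

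\medskip
\noindent\textbf{Assumption A.} $K$ is fixed, $S_N\to S$ with $\gamma(S)>0$, and $\epsilon\to0$.

\subsection{Recovery}

We say that a factor \emph{separates} the communities if rows from the same community are positive multiples of each other, and any two rows from different communities are linearly independent.

\begin{thm}\label{thm:order}
(a) If $r\ge p_{K-1}+1$ and the model is assortative, then every SNMF of order $r$ of $\cM$ separates the communities.

(b) If $r\le p_{K-1}$, there is an SBM with positive definite and completely positive $B$ for which every SNMF of order $r$ of $\mathcal A$ vanishes on a whole community. If $K\ge3$ and $r\le p_{K-2}$, it can be made to vanish on two communities.
\end{thm}

The customary choice $r=K$ is therefore sufficient for all assortative models if and only if $K\le5$. Assortativity cannot simply be dropped. For $K=2$ and $\det S\le0$, the best positive semi-definite approximation of $S$ is non-negative and has rank one, so SNMF fails to separate at every order.

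\subsection{Characterizing mis-clustering}

We measure the error by
\[
R=\min_{\varsigma}\sum_i\bar h_i^2\,1\{\varsigma(\hat z_i)\ne z_i\},
\]
where $\varsigma$ ranges over permutations of the labels. In the SBM this is the sum over communities of the proportion of mis-clustered nodes. For the Laplacian of a DCSBM, the proportions are weighted by expected degree. For a matrix $V$ with $K$ rows, let $g(V)$ be the least second singular value of any pair of its rows. The next lemma is a version of the $k$-means argument of \cite{lr}.

\begin{lem}\label{lem:cluster}
If $V\ge0$ and $g(V)>0$, then the labels \eqref{label} satisfy
\[
R\le 2(1+\beta)^2\,\|Y-\bar HV\|_F^2/g(V)^2
\]
whenever the right side is less than one.
\end{lem}

\begin{lem}\label{lem:stat}
Let $H$ be stationary of order $r$, and let $Y=HH^T$. There is a matrix $V\ge0$ with $\|Y-\bar HV\|_F\le\sqrt r\,\epsilon$ and $g(V)\ge\gamma(\bar H^TY\bar H)-\sqrt r\,\epsilon$.
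\end{lem}

\begin{thm}\label{thm:cons}
Let the labels be computed from any SNMF of order $r$ of $M$.

(a) If $\gamma(S)>0$ and $r$ is at least the cp-rank of $\Pi(S)$, which holds when $r\ge p_K$, then
\[
R\le 8(1+\beta)^2(r+K)\,\epsilon^2/\gamma(S)^2
\]
whenever the right side is less than one.

(b) Under Assumption A, $R=O(\epsilon^2)$ for every fixed $r\ge p_{K-1}+1$.
\end{thm}

For the trimmed adjacency matrix, part (b) gives $R=O_p(1/d)$, however slowly $d$ diverges.

\subsection{Consistency of the iterates}

The constants of Theorem \ref{thm:global} depend on the matrix, and hence on $N$. The next theorem removes this dependence for block models.

Its second part concerns the degree corrected planted partition model. This is the DCSBM whose Laplacian has
\begin{equation}\label{planted}
S_N=\alpha_NI+(1-\alpha_N)q_Nq_N^T,\qquad \alpha_N\to\alpha\in(0,1),\quad q_N\to q>0 .
\end{equation}
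The squared entries of the unit vector $q_N$ are the shares of the total expected degree held by the communities. Degrees and community sizes may be unequal. For $K=2$, the Laplacian of every assortative DCSBM with $B_{12}>0$ has a middle factor of this form. Put $\pi_i=d_i/\sum_l d_l$.

\begin{thm}\label{thm:iter}
Suppose that Assumption A holds, fix $r$, and run \eqref{mu} in one of the following settings. In each, $\Gamma$ is a matrix of independent standard normal variables with $r$ columns.
\begin{itemize}
\item[(a)] \emph{Spectral start.} The limit $S$ is non-singular and $H_0=|U\Gamma|+N^{-1}\one\one^T$, where $U$ holds orthonormal eigenvectors for the $K$ eigenvalues of $M$ of largest modulus. Let $t_N\to\infty$ at any rate.
\item[(b)] \emph{Uninformative start.} Here $M=L$, \eqref{planted} holds and $\epsilon\log N\to0$. The start is $H_0=r^{-1/2}|\sqrt\pi\,\one^T+N^{-\omega}\Gamma|$ for a fixed $\omega\ge16/\alpha$. Let $t_N=(6\omega/\alpha)\log N$.
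\end{itemize}
There are numbers $\eta_r\to0$, depending only on $S$ and $r$, such that for every $\tau>0$,
\begin{equation}\label{main}
\limsup_{N\to\infty}\ \mathbb P\Big(\sup_{t\ge t_N}\|H_tH_t^T-\Pi(\cM)\|_F>\tau\Big)\le\eta_r .
\end{equation}
In case (a) one can take $\eta_r=Ce^{-cr}$. For small $\tau$ and large $N$, outside the event in \eqref{main}, every iterate with $t\ge t_N$ has $R\le C\tau^2$, and the limit of the iterates has $R\le Cr\epsilon^2$.
\end{thm}

If $r$ grows slowly enough with $N$, a diagonal argument shows that the iterates are consistent with probability tending to one. The noise condition in (b) holds in probability when $\delta/(\log N)^3\to\infty$.

\subsection{Application to four parameter SBM}

Take $K$ communities of equal size, with edge probability $a$ within communities and $b\in(0,a)$ between them. The middle factor of $\mathcal L$ is $S=\alpha I+(1-\alpha)\one\one^T/K$, where $\alpha=(a-b)/(a+(K-1)b)$. It has $\gamma(S)=\alpha$. Its symmetric matrix square root is non-negative, so its cp-rank is $K$.

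For fixed $a$ and $b$, Theorem \ref{thm:cons}(a) shows that SNMF of order $K$ is consistent when $K=o((N/\log N)^{1/3})$. This is the range stated for OSNTF in \cite{pc}. For fixed $K$ and $a/b$, Theorem \ref{thm:iter}(b) applies as soon as $Na/(\log N)^3\to\infty$. One iteration costs $O(r\sum_id_i+Nr^2)$ operations, so the factor $H_{\lceil t_N\rceil}$ is computed in nearly linear time.

\section{Discussions}

Additional columns play two roles in SNMF. Statistically, they prevent distinct communities from being merged or erased. Computationally, they let the algorithm explore every direction in which the fit can be improved.

Several questions remain. The order required in Theorems \ref{thm:global} and \ref{thm:iter} is not explicit, and we make no claim of polynomial time for arbitrary matrices. The proof for the uninformative start uses the equality of the $K-1$ signal eigenvalues in \eqref{planted}, and we do not know whether the result holds for every assortative model. The averaged rule $H\leftarrow\frac12H\circ(1+MH/(HH^TH))$ used in \cite{pc} can increase the objective even for $n=r=1$, and it is not covered. Finally, we do not expect the rate $O(\epsilon^2)$ to be sharp.

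\section{Appendix}

\subsection{Proof of Theorem \ref{thm:global}}

We run the algorithm on random vectors. For a square integrable random vector $h\ge0$ in $\R^n$, put $Y=\E hh^T$ and $h^+=\Phi_Y(h)$, where
\[
\Phi_Y(x)_i=x_i\rho_i^{1/4},\qquad \rho_i=(Mx)_i/(Yx)_i .
\]
Zero coordinates stay zero and are omitted from sums. Rule \eqref{mu} is the case in which $h$ is $\sqrt r$ times a uniformly chosen column of $H$. Since $(Yx)_i\ge Y_{ii}x_i$,
\begin{equation}\label{phibound}
\Phi_Y(x)_i\le Y_{ii}^{-1/4}x_i^{3/4}(Mx)_i^{1/4}.
\end{equation}
Hence $h^+$ is square integrable. Put $Y^+=\E h^+h^{+T}$ and
\[
\cE(h)=\E\,\psi_Y(h),\qquad \psi_Y(x)=\sum_ix_i\Big(\sqrt{(Mx)_i}-\sqrt{(Yx)_i}\Big)^2 .
\]

\begin{lem}\label{lem:step}
(a) For every symmetric $M\ge0$,
\[
f(Y^+)\le f(Y)-\cE,\qquad \|Y^+-Y\|_F^2\le2\cE,\qquad Y_{ii}\,\E(h_i^+-h_i)^2\le\cE .
\]
(b) Suppose that $M$ has no zero row and $h>0$. Then
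\[
\|Y^+\|_F^2\le\langle M,Y\rangle,\qquad \langle M,Y^+\rangle\ge\langle M,Y\rangle^{3/2}/\|Y\|_F .
\]
For a fixed $x>0$, with $x^+=\Phi_Y(x)$, $a=x^TMx$ and $b=x^TYx$, we also have
\[
x^{+T}Yx^+\le\sqrt{ab},\qquad x^{+T}Mx^+\ge a\sqrt{a/b}.
\]
\end{lem}

\begin{proof}
Put $u_i=\rho_i^{1/4}$ and $w_i=h_i(Yh)_i$, so that $\cE=\E\sum_iw_i(u_i^2-1)^2$. For any random array $c_{il}$, Cauchy--Schwarz gives
\[
(\E h_ih_lc_{il})^2\le Y_{il}\,\E h_ih_lc_{il}^2 .
\]
Take $c_{il}=u_iu_l$, for which $c_{il}^2\le(\rho_i+\rho_l)/2$. Summing over $i$ and $l$ gives $\|Y^+\|_F^2\le\E\sum_iw_i\rho_i=\langle M,Y\rangle$. Next take $c_{il}=u_iu_l-1$. Since $u_iu_l$ lies between $u_i^2$ and $u_l^2$, we have $c_{il}^2\le(u_i^2-1)^2+(u_l^2-1)^2$. This gives $\|Y^+-Y\|_F^2\le2\cE$.

From $u_iu_l\ge1+\log u_i+\log u_l$ we get $\langle M,Y^+-Y\rangle\ge\frac12\E\sum_iw_i\rho_i\log\rho_i$. As $\|Y\|_F^2=\E\sum_iw_i$,
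\[
f(Y^+)-f(Y)\le\E\sum_iw_i(\rho_i-1-\rho_i\log\rho_i)\le-\cE ,
\]
where we used $\rho\log\rho-\rho+1\ge(\sqrt\rho-1)^2$. The last claim of (a) follows from $w_i\ge Y_{ii}h_i^2$ and $|u_i-1|\le|u_i^2-1|$.

For a fixed $x$, the inequality $u_iu_l\le(u_i^2+u_l^2)/2$ gives $x^{+T}Yx^+\le\sum_ix_i\sqrt{(Mx)_i(Yx)_i}\le\sqrt{ab}$. With weights $\lambda_i=x_i(Mx)_i/a$, two applications of Jensen's inequality give
\[
\log\frac{x^{+T}Mx^+}{a}\ge\frac12\sum_i\lambda_i\log\rho_i\ge-\frac12\log\sum_i\frac{\lambda_i}{\rho_i}=\frac12\log\frac ab .
\]
The same computation, averaging also over $h$, gives the bound on $\langle M,Y^+\rangle$.
\end{proof}

We write $h_t,Y_t,\cE_t$ for these quantities along a trajectory.

\begin{lem}\label{lem:loj}
Let $M\ge0$ be symmetric.

(a) Every trajectory has $\sum_t\sqrt{\cE_t}<\infty$. Hence $\sum_t\|Y_{t+1}-Y_t\|_F<\infty$, and the limit $Y_\infty$ satisfies $\langle Y_\infty-M,Y_\infty\rangle=0$. The vectors $h_t$ converge in $L^2$, and each coordinate with $(Y_\infty)_{ii}>0$ converges almost surely.

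(b) There is $\eta>0$, depending only on $M$, such that $Y_\infty=\Pi(M)$ for every trajectory that has $f(Y_t)<f(\Pi(M))+\eta$ at some time.
\end{lem}

\begin{proof}
We claim that for each $\ell\ge0$ there are $\eta,C>0$ and $\vartheta\in(0,1)$ such that, for every $h$,
\begin{equation}\label{lojineq}
|f(Y)-\ell|\le\eta\quad\Longrightarrow\quad|f(Y)-\ell|^{\vartheta}\le C\sqrt{\cE(h)} .
\end{equation}
The function $\psi_Y$ is continuous and homogeneous of degree two. So $(Y,\cE)$ is $\operatorname{tr}Y$ times a point in the convex hull of the compact set $\{(xx^T,\psi_Y(x)):x\ge0,\ \|x\|=1\}$. By Carath\'eodory's theorem for cones there is $X\ge0$, with $n(n+1)/2+1$ columns $x_j$, such that $XX^T=Y$ and $\sum_j\psi_Y(x_j)=\cE$.

Write $X=Z\circ Z$, and consider the polynomial $\varphi(Z)=f(XX^T)$. If $f(Y)\le\ell+1$, then $Z$ lies in a fixed ball, and
\[
\|\nabla\varphi(Z)\|_F^2=64\sum_{i,j}X_{ij}\big((YX)_{ij}-(MX)_{ij}\big)^2\le C\cE .
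\]
The {\L}ojasiewicz gradient inequality \cite{loj}, with compactness, says that $|\varphi-\ell|^\vartheta\le C\|\nabla\varphi\|_F$ at all points of the ball where $|\varphi-\ell|$ is small enough. This proves \eqref{lojineq}.

For (a), take $\ell=\lim_tf(Y_t)$ and put $e_t=f(Y_t)-\ell$. If $e_t=0$, then $\cE_t=0$. Otherwise, for large $t$, concavity and Lemma \ref{lem:step}(a) give
\[
e_t^{1-\vartheta}-e_{t+1}^{1-\vartheta}\ge(1-\vartheta)e_t^{-\vartheta}\cE_t\ge c\sqrt{\cE_t}.
\]
Thus $\sum_t\sqrt{\cE_t}<\infty$. By Lemma \ref{lem:step}(a), the increments of $Y_t$ are summable, and so are the $L^2$ norms of the increments of each coordinate with $(Y_\infty)_{ii}>0$. The other coordinates tend to zero in $L^2$. Finally, the triangle inequality gives $|\langle M,Y_t\rangle^{1/2}-\|Y_t\|_F|\le\sqrt{\cE_t}\to0$.

For (b), apply \eqref{lojineq} with $\ell=f(\Pi(M))$, and use $\cE_t\to0$ and \eqref{growth}.
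\end{proof}

\begin{prop}\label{prop:spread}
If $M$ is as in Theorem \ref{thm:global} and $h_0$ is spread, then $Y_\infty=\Pi(M)$.
\end{prop}

\begin{proof}
\emph{Step 1: each $h_t$ is spread.} The matrix $M$ has no zero row. In the coordinates $y=\log x$, the map $\Phi_Y$ is
\[
y\mapsto y+\tfrac14(\log Me^y-\log Ye^y).
\]
Both logarithms are $1$-Lipschitz in the maximum norm. So this map is the identity plus a contraction, and it is a homeomorphism of $\R^n$. Thus $\Phi_Y$ is a homogeneous homeomorphism of $(0,\infty)^n$, and it preserves the property of being spread.

\emph{Step 2: $M+Y_\infty$ has a positive diagonal.} Only irreducible $M$ needs an argument. By Lemma \ref{lem:step}(b), the ratio $\varrho_t=\langle M,Y_t\rangle/\|Y_t\|_F^2$ satisfies $\varrho_{t+1}\ge\sqrt{\varrho_t}$. Eventually $\varrho_t>1/2$, which means $f(Y_t)<f(0)$. Hence $Y_\infty\ne0$.

If a diagonal entry of $Y_\infty$ vanishes, irreducibility gives $i,l$ with $M_{il}>0$ and $(Y_\infty)_{ii}=0<(Y_\infty)_{ll}$. By Lemma \ref{lem:loj}(a), there is an event $\Omega$ of positive probability on which $h_{0,i}\ge c$ and $h_{t,l}\ge c$ for all $t$. On $\Omega$,
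\[
4\log\frac{h_{t+1,i}}{h_{t,i}}\ge\log(cM_{il})-\log\|(Y_t)_{i\cdot}\|-\log\|h_t\| .
\]
The row $(Y_t)_{i\cdot}$ tends to zero. Since $\E\|h_t\|^2=\operatorname{tr}Y_t$ is bounded, $\E(\log\|h_t\|\mid\Omega)$ is bounded above. It follows that $\E(\log h_{t,i}\mid\Omega)\to\infty$, which contradicts the same bound.

\emph{Step 3: optimality.} By Lemma \ref{lem:loj}(a), only the second condition in \eqref{opt} can fail. If it does, there are $\lambda<1$ and a non-empty open cone $O\subset(0,\infty)^n$ such that $x^TY_tx\le\lambda x^TMx$ for $x\in O$ and all large $t$. By Step 2, $\|x\|^2\le Cx^T(M+Y_t)x$ for $x\ge0$ and large $t$.

Put $Q_t=h_t^TY_th_t/h_t^TMh_t$. Lemma \ref{lem:step}(b) gives $h_{t+1}^TY_th_{t+1}\le Q_t\,h_{t+1}^TMh_{t+1}$, and therefore
\[
1+Q_{t+1}\le(1+Q_t)\big(1+C\|Y_{t+1}-Y_t\|_F\big).
\]
The increments of $Y_t$ are summable. So for a large $T$ and some $\lambda'<1$, the event $h_T\in O$ implies $Q_t\le\lambda'$ for all $t\ge T$. On this event Lemma \ref{lem:step}(b) shows that $h_t^TMh_t$ grows geometrically. The event has positive probability by Step 1, which contradicts the boundedness of $\langle M,Y_t\rangle$.
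\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:global}]
Multiplying $H_0$ by $\lambda>0$ multiplies $H_t$ by $\lambda^{2^{-t}}$. We may therefore take the initial columns to be $\xi_j/\sqrt r$. Let $h_t,Y_t$ be the trajectory of the random vector $\xi$. By Proposition \ref{prop:spread}, there is $T$ with $f(Y_T)<f(\Pi(M))+\eta/2$.

Let $h_t^j$ be the image of $\xi_j$ under the successive maps $\Phi_{Y_0},\ldots,\Phi_{Y_{t-1}}$. These vectors are independent over $j$, and $\|h_t^j\|\le C\|\xi_j\|$ for $t\le T$ by \eqref{phibound}. Fix $\zeta>0$. By Chernoff's bound, with probability at least $1-Ce^{-cr}$, every entry of $r^{-1}\sum_jh_t^jh_t^{jT}$ with $t\le T$ is within a factor $e^{\pm\zeta}$ of the corresponding positive entry of $Y_t$.

On this event let $e_t=\max_{i,j}|\log(\sqrt r(H_t)_{ij}/h_{t,i}^j)|$. The entries of $H_tH_t^T$ and $Y_t$ agree within a factor $e^{\pm(2e_t+\zeta)}$. Hence $e_0=0$ and $e_{t+1}\le2e_t+\zeta/4$. For a small enough $\zeta$, independent of $r$, we obtain $f(H_TH_T^T)<f(\Pi(M))+\eta$. Lemma \ref{lem:loj} completes the proof.
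\end{proof}

\subsection{Proof of Lemmas \ref{lem:reduce} and \ref{lem:expand}}

\begin{proof}[Proof of Lemma \ref{lem:reduce}]
For $H\ge0$ put $X=\bar H^TH\ge0$. By orthogonality,
\begin{equation}\label{pyth}
\|\cM-HH^T\|_F^2=\|S-XX^T\|_F^2+\|HH^T-\bar HXX^T\bar H^T\|_F^2 .
\end{equation}
The last term vanishes exactly when $H=\bar HX$, and every $X\ge0$ arises from such an $H$. This proves the first claim. Taking $r$ large proves the second.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:expand}]
Write $Y=\Pi(S)=\sum_jx_jx_j^T$ with $x_j\ge0$, and let $Q=Y-S$. By \eqref{opt}, $x^TQx\ge0$ for all $x\ge0$, and $x_j^TQx_j=0$ for each $j$. Fix $k\ne l$.

If $Y_{kl}=0$, the corresponding submatrix of $Y$ has eigenvalues $Y_{kk}\ge S_{kk}$ and $Y_{ll}\ge S_{ll}$. Both are at least $\gamma(S)$.

If $Y_{kl}>0$, some $x_j$ is positive in both positions. We use a classical argument on zeros of copositive forms \cite{dia}. For $w$ supported on $\{k,l\}$ and small $s>0$, both vectors $x_j\pm sw$ are non-negative. Adding the two values of the form gives $w^TQw\ge0$. Hence $w^TYw\ge w^TSw\ge\gamma(S)\|w\|^2$.
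\end{proof}

\subsection{Proof of Theorem \ref{thm:order}}

\begin{proof}
By Lemma \ref{lem:reduce} we work with $S$. We use a familiar fact about factorized problems \cite{bmp}: \emph{if an SNMF $X$ of $S$ has a zero column, then $XX^T=\Pi(S)$.} Indeed, $sXX^T$ and $XX^T+sxx^T$ are then feasible for all $s\ge0$ and $x\ge0$, and differentiation gives \eqref{opt}.

(a) Suppose that two rows of an SNMF $X$ are dependent, say $X_{k\cdot}=\lambda X_{l\cdot}$ with $\lambda\ge0$. The Gram matrix of the rows other than $k$ has a non-negative factor with $p_{K-1}<r$ columns. Insert $\lambda$ times its row $l$ as row $k$, and pad with zero columns. This is an SNMF with a zero column and with the same product $XX^T$. So $XX^T=\Pi(S)$, and Lemma \ref{lem:expand} gives $\gamma(XX^T)>0$. This contradicts the dependence of the two rows.

(b) Let $m\in\{1,2\}$ and $r\le p_{K-m}$. The matrices with cp-rank below $p_{K-m}$ form a closed set. By adding a small multiple of $I$, we can thus choose a positive definite $S_1$ of size $K-m$ with cp-rank $p_{K-m}$. Let $e_j$ be the Frobenius error of its SNMF of order $j$, with $e_0=\|S_1\|_F$. Then $e_r<e_{r-1}$. Otherwise an SNMF of order $r$ would have a zero column, and $S_1$ would have cp-rank below $r$.

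Choose $0<\nu<(e_{r-1}-e_r)/3$ and let $S=S_1\oplus\nu I_m$. Up to scaling, this is the middle factor of $\mathcal A$ in an SBM with equal community sizes. Split the rows of an SNMF of $S$ into blocks $X_1$ and $X_2$. Its objective is at most $e_r^2+m\nu^2$, so $\|S_1-X_1X_1^T\|_F\le e_r+2\nu$. Deleting a column $x$ of $X_1$ increases this error by at most $\|x\|^2$. Hence each column has $\|x\|^2\ge\nu':=e_{r-1}-e_r-2\nu>\nu$.

By non-negativity, $\|X_1X_2^T\|_F^2\ge\nu'\|X_2\|_F^2$. The objective is therefore at least
\[
e_r^2+m\nu^2+2(\nu'-\nu)\|X_2\|_F^2,
\]
which forces $X_2=0$.
\end{proof}

\subsection{Proof of Lemmas \ref{lem:cluster} and \ref{lem:stat} and Theorem \ref{thm:cons}}

\begin{proof}[Proof of Lemma \ref{lem:cluster}]
The matrix $\bar HV$ is feasible in \eqref{label}, so $\|W-\bar HV\|_F\le(1+\beta)\|Y-\bar HV\|_F$. Call node $i$ good if $V_{z_i\cdot}$ is at distance less than $g(V)/\sqrt2$ from the span of $v_{\hat z_i}$. Every other node contributes at least $\bar h_i^2g(V)^2/2$ to $\|W-\bar HV\|_F^2$. So the total weight $\sum\bar h_i^2$ of these nodes obeys the stated bound.

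Each community has weight one, and hence contains a good node. By the Eckart--Young theorem, no line is at distance less than $g(V)/\sqrt2$ from two rows of $V$. Closeness therefore matches the $K$ rows with the $K$ vectors $v_k$, and this matching labels every good node correctly.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stat}]
Stationarity says that each row of $Y$ is the projection of the corresponding row of $M$ on the cone generated by the columns of $H$. Let $V_{k\cdot}$ be the projection of row $k$ of $S\bar H^T$ on this cone. By positive homogeneity, the rows of $\bar HV$ are the projections of the rows of $\cM$.

Projection on the cone is non-expansive. It is unchanged if we first apply the orthogonal projection $P_H$ on the column space of $H$. Hence
\[
\|Y-\bar HV\|_F\le\|(M-\cM)P_H\|_F\le\sqrt r\,\epsilon .
\]
It follows that $\|V\bar H-\bar H^TY\bar H\|_F\le\sqrt r\epsilon$, and so $g(V)\ge g(V\bar H)\ge\gamma(\bar H^TY\bar H)-\sqrt r\epsilon$.
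\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
Expanding squares shows that $f(Y)\le f(Y')$ implies
\begin{equation}\label{basic}
\|\cM-Y\|_F^2-\|\cM-Y'\|_F^2\le2\langle M-\cM,Y-Y'\rangle\le2\epsilon\sqrt{\operatorname{rank}(Y-Y')}\,\|Y-Y'\|_F .
\end{equation}

(a) The matrix $Y'=\Pi(\cM)$ is feasible. Together with \eqref{growth} for $\cM$, this gives $\|Y-\Pi(\cM)\|_F\le2\sqrt{r+K}\,\epsilon$. Apply Lemma \ref{lem:cluster} with $V=\Pi(S)\bar H^T$, which has $g(V)\ge\gamma(S)$ by Lemma \ref{lem:expand}.

(b) Stationarity gives $\|Y\|_F^2=\langle M,Y\rangle\le\sqrt r\|M\|_2\|Y\|_F$, so $Y$ is bounded. Apply \eqref{basic} with $Y'$ obtained from an SNMF of $\cM$, and use \eqref{pyth}. This shows that every limit point of $\bar H^TH$ is an SNMF of order $r$ of $S$. By Theorem \ref{thm:order}(a) and compactness, $\liminf\gamma(\bar H^TY\bar H)>0$. Lemmas \ref{lem:cluster} and \ref{lem:stat} give the result.
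\end{proof}

\subsection{Proof of Theorem \ref{thm:iter}: the spectral start and the error bounds}

\begin{lem}\label{lem:transfer}
Under Assumption A, suppose that $\|H_0-\bar HX_0\|_F\to0$ for a fixed $X_0>0$. Let $X_t$ be the iterates \eqref{mu} for the matrix $S$. If $X_tX_t^T\to\Pi(S)$, then $\sup_{t\ge t_N}\|H_tH_t^T-\Pi(\cM)\|_F\to0$ for every $t_N\to\infty$.
\end{lem}

\begin{proof}
Let $u$ be a row of $H$, let $v$ be the same row of $MH$, and let $G=H^TH$. The updated row is
\[
\Psi(u,v,G)_j=u_j\big(v_j/(Gu)_j\big)^{1/4}.
\]
By the bound used in \eqref{phibound}, $\Psi$ is continuous on $u,v,G\ge0$ wherever $G$ has a positive diagonal. It is homogeneous of degree one in $w=(u,v)$. So for each $\zeta>0$, and all $G$ close enough to $G'=X_0^TX_0$,
\[
\|\Psi(w,G)-\Psi(w',G')\|\le\zeta\|w'\|+C_\zeta\|w-w'\| .
\]
Indeed, uniform continuity gives this when $\|w-w'\|/\|w'\|$ is small, and linear growth gives it otherwise.

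Apply this to the rows of $(H_0,MH_0)$ and $(\bar HX_0,\bar HSX_0)$, whose Frobenius distance tends to zero. We obtain $\|H_1-\bar HX_1\|_F\to0$. By induction, $\|H_T-\bar HX_T\|_F\to0$ for each fixed $T$.

Let $Y_t=H_tH_t^T$. For $t\ge T$ we have $f(Y_t)\le f(Y_T)$. Since $\langle M,Y_t\rangle\le\sqrt r\|M\|_2\|Y_t\|_F$, the norms $\|Y_t\|_F$ are uniformly bounded. By \eqref{growth} and \eqref{basic},
\[
\limsup_{N\to\infty}\ \sup_{t\ge T}\|Y_t-\Pi(\cM)\|_F^2\le\|S-X_TX_T^T\|_F^2-\|S-\Pi(S)\|_F^2 .
\]
Now let $T\to\infty$.
\end{proof}

In case (a), the Davis--Kahan theorem gives orthogonal matrices $O$ with $\|UO-\bar H\|_F\to0$. By rotation invariance we may write $\Gamma=O\Gamma'$, with one standard normal matrix $\Gamma'$ for all $N$. Since $|\bar H\Gamma'|=\bar H|\Gamma'|$, we have $\|H_0-\bar H|\Gamma'|\|_F\to0$. The matrix $S$ has a positive diagonal. So Theorem \ref{thm:global} and Lemma \ref{lem:transfer} prove \eqref{main} with $\eta_r=Ce^{-cr}$.

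We next derive the error bounds from \eqref{main}, in both cases. The bound $R\le C\tau^2$ follows from Lemmas \ref{lem:expand} and \ref{lem:cluster}. By Lemma \ref{lem:loj}(a), the iterates converge to some $H$ with $\cE=0$. Thus $(M-HH^T)H$ vanishes wherever $H>0$.

Suppose that its $(i,j)$ entry were positive. Then row $i$ of $M$ is non-zero, and such rows of $H_t$ stay positive from a positive start. The entry $(H_t)_{ij}$ would eventually grow geometrically, which is impossible. So $H$ is stationary, and Lemmas \ref{lem:expand}, \ref{lem:cluster} and \ref{lem:stat} give $R\le Cr\epsilon^2$.

\subsection{Proof of Theorem \ref{thm:iter}: the uninformative start}

The start is close to a saddle point at which all columns coincide. We first show that the population algorithm leaves this point with its columns spread in all directions. Let $S=\alpha I+(1-\alpha)qq^T$, which is completely positive. Put
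\[
\kappa=1+\alpha/4,\qquad \bar\pi=q\circ q,\qquad \mathcal V=\{y\in\R^K:\bar\pi^Ty=0\}.
\]
In the next lemma and its proof, $|y|$ denotes the norm $(\sum_k\bar\pi_ky_k^2)^{1/2}$.

\begin{lem}\label{lem:saddle}
Let $g_1,g_2,\ldots$ be independent standard normal vectors in $(\mathcal V,|\cdot|)$, and let $\tilde g_j=g_j-r^{-1}\sum_{l\le r}g_l$. Almost surely there is $m_0$ with the following property. If $r\ge m_0$, $0<s\le1/m_0$, and $X_0$ has columns $r^{-1/2}q\circ e^{y_j}$ with $|y_j-s\tilde g_j|\le s^{3/2}$, then $X_tX_t^T\to S$.
\end{lem}

\begin{proof}
Let $(W_t)_{kl}$ be the average of $e^{y_k+y_l}$ over the columns at time $t$. Each column moves by $y\mapsto\phi(y)+\chi_t(y)$, where
\[
\phi(y)_k=y_k+\frac14\log\Big(1-\alpha+\frac{\alpha e^{y_k}}{\bar\pi^Te^y}\Big),\qquad
\chi_t(y)_k=-\frac14\log\frac{\sum_l(W_t)_{kl}\bar\pi_le^{y_l}}{\bar\pi^Te^y}.
\]
Let $T=I+\frac\alpha4(I-\one\bar\pi^T)$. It has norm $\kappa$ and acts as $\kappa$ on $\mathcal V$. On all of $\R^K$,
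\[
\phi(y)=Ty+O(|y|^2),\qquad D\phi(y)=T+O(|y|),\qquad|\phi(y)-y|\le C .
\]
Put $a_t=s\kappa^t$. Fix a small constant $a_*$, and let $t_*$ be the last time with $a_t\le a_*$. The constants below depend only on $\alpha$ and $q$.

\emph{Step 1: the interaction between columns is of lower order.} We show by induction that, for $t\le t_*$,
\begin{equation}\label{boot}
\max_{k,l}|\log(W_t)_{kl}|\le a_t^{5/4}.
\end{equation}
Assume this at all times $u<t$. Then $\chi_u$ and its derivative are $O(a_u^{5/4})$. Follow any point $y^0$ with $|y^0-sg|\le s^{3/2}$, where $g\in\mathcal V$, under the maps $\phi+\chi_u$. Put $\Lambda=1+|g|$. Iteration gives
\[
|y^t-a_tg|\le a_ts^{1/2}+C\sum_{u<t}\kappa^{t-u}\big(|y^u|^2+a_u^{5/4}\big).
\]
By induction, $|y^t|\le2a_t\Lambda$ as long as $a_t\Lambda$ is below a small constant. After that time each increment is bounded, and hence is $O(a_t\Lambda)$. Summing the geometric series and substituting back, we find in all cases
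\begin{equation}\label{particle}
|y^t|\le Ca_t\Lambda,\qquad|y^t-a_tg|\le C\big(a_t^2\Lambda^2+a_t^{5/4}\big).
\end{equation}

By the law of large numbers, $r^{-1}\sum_j\exp(1+|\tilde g_j|)\le C$ for all large $r$. Let $\mu_t$ be the average of the vectors $y$ over the columns at time $t$. If $a_*$ is small, \eqref{particle} gives $|\mu_t|\le Ca_t$ and
\[
(W_t)_{kl}=1+\mu_{t,k}+\mu_{t,l}+O(a_t^2).
\]
The same holds at each time $u<t$, and averaging the update gives
\[
\mu_{u+1}=T\mu_u-\tfrac14(\mu_u+\one\bar\pi^T\mu_u)+O(a_u^2).
\]
The linear part is self-adjoint, with eigenvalues $(3+\alpha)/4$ and $1/2$. Since $|\mu_0|\le s^{3/2}$, we get $|\mu_t|\le Ca_t^{3/2}$. For small $a_*$ this proves \eqref{boot}.

\emph{Step 2: passage to the limit.} Suppose that the conclusion fails along sequences $r_m\to\infty$ and $s_m\to0$. Let $\Upsilon_m(g)$ be the position at time $t_*$ of the point started from $s_mg$. For $g$ within distance $s_m^{1/2}$ of $\mathcal V$, the chain rule and \eqref{particle} give
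\[
|D\Upsilon_m(g)|\le s_m\prod_{u<t_*}\big(\kappa+Ca_u(1+|g|)\big)\le a_*e^{Ca_*(1+|g|)} .
\]
Along a subsequence, $\Upsilon_m$ therefore converges locally uniformly on $\mathcal V$ to a continuous map $\Upsilon$. The empirical law of the vectors $h=q\circ e^y$ at time $t_*$ converges weakly to the law of $q\circ e^{\Upsilon(g)}$, with $g$ standard normal. By \eqref{particle}, $\|h\|^2$ is uniformly integrable when $a_*$ is small.

By \eqref{phibound}, each step of the algorithm preserves this mode of convergence. If the limit law is spread, Proposition \ref{prop:spread} shows that its trajectory reaches $f<\eta$ in finitely many steps. The same then holds for all large $m$, and Lemma \ref{lem:loj}(b) gives a contradiction.

\emph{Step 3: the limit law is spread.} It suffices to show that $\Upsilon$ maps $\mathcal V$ onto $\R^K/\R\one$. Each $\Upsilon_m$ does so, by Step 1 of Proposition \ref{prop:spread}. We need the preimages of a given point to stay bounded. With $\osc y=\max_ky_k-\min_ky_k$, we show that $|g^{(m)}|\to\infty$ implies $\osc\Upsilon_m(g^{(m)})\to\infty$.

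The formula for $\phi$ gives
\[
\osc\phi(y)\ge\osc y+\tfrac14\log\big(1+\alpha(1-e^{-\osc y})\big).
\]
Let $u$ be the first time with $a_u|g^{(m)}|\ge c_1$, where $c_1$ is a small constant independent of $a_*$. Then $a_u\to0$, so $t_*-u\to\infty$. We have $\osc g\ge|g|$ on $\mathcal V$. Hence $\osc y^u\ge c_1/2$ for large $m$, directly if $u=0$ and by \eqref{particle} otherwise. By \eqref{boot}, $\chi_t$ changes the oscillation by at most $a_*^{5/4}/2$. For small $a_*$, each of the remaining $t_*-u$ steps therefore increases the oscillation by at least a fixed positive amount.
\end{proof}

We now show that the iterates on the observed graph reach a point to which Lemma \ref{lem:saddle} applies. From here on $r$ is fixed, and constants may depend on it.

Write $H=r^{-1/2}\operatorname{diag}(\sqrt\pi)F$, $P=D^{-1}A$ and $J=\one\one^T/r$. Row $i$ of $F$ is updated to $\Psi(F_{i\cdot},(PF)_{i\cdot},G)$, where $G=H^TH$. We use the norm $\|F\|_\pi^2=\sum_i\pi_i\|F_{i\cdot}\|^2$. Let $P_0=\one\pi^T$, let $P_1$ take $\pi$-weighted averages within communities, and put
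\[
\bar P=\alpha_NP_1+(1-\alpha_N)P_0,\qquad\kappa_N=1+\alpha_N/4,\qquad\sigma=N^{-\omega},\qquad a_t=\sigma\kappa_N^t .
\]
Since $L\sqrt\pi=\sqrt\pi$, the Davis--Kahan theorem gives $\|\sqrt\pi-\bar Hq_N\|=O(\epsilon)$. So the normalized restrictions of $\sqrt\pi$ to the communities are within $O(\epsilon)$ of the columns of $\bar H$. Consequently $P-\bar P$ has operator norm $O(\epsilon)$ for $\|\cdot\|_\pi$, and the $\pi$-masses of the communities tend to $\bar\pi$.

\emph{The linear phase.} Put $\Delta=F-\one\one^T$. When the largest absolute entry $\|\Delta\|_\infty$ is small, the update is $\Delta\mapsto\cT_P\Delta+O(\|\Delta\|_\infty^2)$, where
\[
\cT_P\Delta=\Delta+\tfrac14(P\Delta-P_0\Delta-\Delta J-P_0\Delta J).
\]
This operator has norm at most $2$ for $\|\cdot\|_\infty$. Since $\pi_i\ge N^{-2}$, we have $\|\Delta_0\|_\infty\le\sigma N^2$ with probability tending to one. Let $t_0=\lceil\log N/\log\kappa_N\rceil$. For $t\le t_0$, induction gives
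\[
\|\Delta_t\|_\infty\le3^t\sigma N^2,\qquad\|\Delta_t-\cT_P^t\Delta_0\|_\infty\le C9^t\sigma^2N^4=o(\sigma).
\]
The last estimate uses $\log\kappa\ge\alpha/5$ and $\omega\ge16/\alpha$.

The operator $\cT_P$ is self-adjoint for $\|\cdot\|_\pi$. It has $(K-1)(r-1)$ eigenvalues $\kappa_N+O(\epsilon)$, and all others have modulus at most $1+\epsilon$. The spectral projection for the first group differs from $\Delta\mapsto(P_1-P_0)\Delta(I-J)$ by an operator of bounded rank and norm $O(\epsilon)$. With probability tending to one, $\Delta_0/\sigma$ equals $\operatorname{diag}(\pi)^{-1/2}\Gamma$, which is standard normal for $\|\cdot\|_\pi$ and has norm $O_p(\sqrt N)$. Since $\epsilon t_0\to0$ and $\kappa_N^{t_0}\ge N$,
\begin{equation}\label{linear}
\|\Delta_{t_0}/a_{t_0}-\tilde g^{N}\|_\pi=o_p(1),\qquad \tilde g^{N}=(P_1-P_0)\operatorname{diag}(\pi)^{-1/2}\Gamma(I-J).
\end{equation}

We identify arrays that are constant on communities with $K\times r$ matrices. Then $\tilde g^N$ converges in law to the matrix $\tilde g=(\tilde g_1,\ldots,\tilde g_r)$ of Lemma \ref{lem:saddle}. Coupling the starts and passing to subsequences, we may assume that this convergence and \eqref{linear} hold almost surely. Put $\eta_r=\mathbb P(m_0>r)$, which tends to zero, and work on the event $m_0\le r$.

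\emph{A coordinate system for the rows.} After time $t_0$ we no longer control individual rows, so we need estimates that hold for rows far from $\one$. Write a positive row as $u=mw$, where $m$ is the mean of its entries. Thus $w$ lies in the simplex of non-negative vectors with mean one. We use the coordinate
\[
x=(w-\one)+(m-1)\one ,
\]
whose two summands are orthogonal. Then $u-\one=x+(m-1)(w-\one)$, and the last term is $O(\min\{\|x\|,\|x\|^2\})$.

The update becomes $x^+=\Xi(x,v,G)$, given by
\[
w^+=\Psi/\bar\Psi,\qquad m^+=m^{3/4}\bar\Psi,
\]
where $\Psi=\Psi(w,v,G)$ and $\bar\Psi$ is the mean of its entries. For $(v,G)$ near $(\one,J)$, the map $\Psi$ is smooth on the closed simplex, and $\Psi(w,\one,J)=w$. For $G$ near $J$ and all $x$ and $v$, Young's inequality gives
\begin{equation}\label{young}
\|\Xi(x,v,G)\|\le C+Cm^{3/4}\|v\|^{1/4}\le\tfrac14\|x\|+C(1+\|v\|).
\end{equation}
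Because of this linear growth, the Taylor expansion
\begin{equation}\label{taylor}
\Xi=x+\tfrac14\big(v-\one-Jx-(G-J)\one\big)+O\big(\|x\|^2+\|v-\one\|^2+\|G-J\|_F^2\big)
\end{equation}
holds for all $x$ and $v$.

Suppose next that $x'$, $v'-\one$ and $G-J$ have norm at most a small $\zeta$. We claim that, for all $x$ and $v$,
\begin{equation}\label{nonexp}
\|\Xi(x,v,G)-\Xi(x',v',G)\|\le(1+C\zeta)\|x-x'\|+C\|v-v'\| .
\end{equation}
If $\|x\|$ exceeds a large constant, or $\|v-v'\|$ exceeds a small one, this follows from \eqref{young}. Otherwise, replacing $v$ by $v'$ costs $C\|v-v'\|$ by smoothness. At $v'$ the map $w\mapsto w^+$ is $(1+C\zeta)$-Lipschitz, and $\bar\Psi$ is $1+O(\zeta)$ with Lipschitz constant $O(\zeta)$. Finally $|m^{3/4}-m'^{3/4}|\le m'^{-1/4}|m-m'|$. This proves \eqref{nonexp}.

\emph{The nonlinear phase.} Let $x_t$ be the array of these coordinates at time $t$. Split it into its community averages $b_t=P_1x_t$ and the remainder $e_t=x_t-b_t$. By \eqref{linear}, $x_{t_0}/a_{t_0}=\tilde g^N+o(1)$. While $\|x_t\|_\pi$ is small,
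\begin{align}
\|b_{t+1}-\cT_{\bar P}b_t\|_\pi&\le C\big(\epsilon\|x_t\|_\pi+\|x_t\|_\pi^2\big),\label{signal}\\
\|e_{t+1}\|_\pi&\le(1+C\|x_t\|_\pi)\|e_t\|_\pi+C\epsilon\|x_t\|_\pi .\label{noise}
\end{align}
For \eqref{signal}, average \eqref{taylor} over each community. For \eqref{noise}, apply \eqref{nonexp} with $x'$ and $v'$ the rows of $b_t$ and $\bar PF_t$. These arrays are constant on communities, so the resulting array $\Xi(x',v',G)$ is too. Moreover $\zeta=O(\|x_t\|_\pi)$ and $\|(P-\bar P)F_t\|_\pi\le C\epsilon\|x_t\|_\pi$.

Fix a small $s>0$, and let $t_1$ be the first time with $a_t\ge s$. Then $t_1\le(5+o(1))(\omega/\alpha)\log N$, so $\epsilon t_1\to0$. Also $\sum_{t\le t_1}a_t\le Cs$. The operator $\cT_{\bar P}$ has norm at most $\kappa_N$, and it multiplies $\tilde g^N$ by $\kappa_N$. Hence $\nu_t=(\|b_t\|_\pi+\|e_t\|_\pi)/a_t$ satisfies
\[
\nu_{t+1}\le\nu_t(1+C\epsilon+Ca_t\nu_t).
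\]
If $s$ is small in terms of $\tilde g$, induction shows that $\nu_t\le2\nu_{t_0}$ for $t_0\le t\le t_1$. Dividing \eqref{signal} and \eqref{noise} by $a_{t+1}$ and summing, we obtain
\[
\|e_{t_1}\|_\pi=o(1),\qquad b_{t_1}/a_{t_1}=\tilde g+O(s)+o(1),
\]
with an implied constant that may depend on $\tilde g$.

Every subsequence has a further subsequence along which $a_{t_1}\to s'\in[s,\kappa s]$ and $b_{t_1}$ converges. Along it, $\|H_{t_1}-\bar HX_0\|_F\to0$, where $X_0$ has columns $r^{-1/2}q\circ e^{y_j}$ with $y_j=s'\tilde g_j+O(s'^2)$. If $s$ was chosen small enough, Lemma \ref{lem:saddle} gives $X_tX_t^T\to S=\Pi(S)$. Since $t_N-t_1\to\infty$, Lemma \ref{lem:transfer}, started at time $t_1$, proves \eqref{main}. \qed

\end{document}
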